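# ONE CERTIFICATE FOR A CROWD: A SHORT PROOF OF THE $T^{2/3}$ BOUND FOR LEARNING TO PERSUADE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A principal who steers agents through an unknown Markov game must learn both what pays her and which recommendations the agents would obey. The main theorem of *Steer a Crowd* states that, under linear function approximation, explore-then-commit keeps the sum of regret and incentive violation within $\tilde{\mathcal O}(\sqrt{H^6d^3|\Omega|}\,T^{2/3})$. We give a short, self-contained proof. Exploration is run on fresh batches, so every regression has a fixed design, and the value function that guides exploration then bounds both losses through one inequality. The only probabilistic tools are the Hoeffding and matrix Chernoff inequalities for independent variables. Tuning the exploration length improves the bound to $\tilde{\mathcal O}((H^{7/3}d+H^{5/3}|\Omega|^{1/3})T^{2/3})$.

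## 1 INTRODUCTION

A road authority can set tolls and publish traffic reports. A regulator can offer subsidies and choose what to disclose. In both cases a principal influences many agents through their payoffs and their beliefs. The paper *Steer a Crowd: Learning to Persuade a Population in a Stackelberg Game*, cited below as [SC], models this as a Markov game with unknown rewards, transitions and priors. Its main theorem [SC, Theorem 4.4] concerns a three-phase algorithm: explore without rewards, plan under relaxed obedience constraints, and commit.

However, the analysis in [SC] has many layers. Value functions are regressed on the data that produced them, which calls for self-normalized martingale bounds and a covering of the value class. Suboptimality passes through an imported five-term decomposition. The resulting errors are transferred to the optimal values of auxiliary control problems, one per exploration episode, with a separate deviating policy for each step. Our aim is to remove these layers.

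**Main results and contributions** We keep the three phases of [SC, Algorithm 1] and the form of its planning program. We supply our own exploration subroutine and confidence widths. The subroutine printed in the appendix of [SC] has to be changed in any case, because it can incur linear regret (Appendix A).

- First, one inequality for the exploration value $U$ bounds both suboptimality and constraint violation (Lemma 4.4). This replaces the regret decomposition, the auxiliary problems and the deviating policies.
- Second, fresh batches make the estimation step elementary (Lemma 4.2). No covering number or martingale concentration is used, either directly or inside a cited result.
- Finally, the simplification costs nothing in the rate. Theorem 4.5 gives the full bound of [SC], for arbitrary state spaces and any number of agents, and improves its dependence on $H$, $d$ and $|\Omega|$.

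We also include a brief proof of the matching lower bound. The result of [SC] for additional feedback is a separate theorem and is not treated here.

## 2 RELATED WORKS

Wu et al. (2022) study learning in Markov persuasion processes with known receiver rewards. Trade-offs between regret and violation appear in Bernasconi et al. (2022) and Cacciamani et al. (2023). Bacchiocchi et al. (2024) obtain the whole trade-off for tabular processes with unknown receiver rewards. Gan et al. (2023) use reward-free exploration to reach $T^{2/3}$ in finite principal-agent models. These last two guarantees grow with the number of states. For linear games with many agents, we know of no earlier proof besides that of [SC], which builds on Jin et al. (2020) and Wang et al. (2020).

The works closest to our argument come from reinforcement learning. Drawing fresh data from earlier policies is known as *policy replay*. It is used by Agarwal et al. (2020), in Markov games by Cui et al. (2023) and Wang et al. (2023), and recently by Fan (2026), who also pairs fresh regressions with a potential on population covariances. Exploring greedily for a recursive error bound, which then certifies the output, goes back to Fiechter (1994) and Kaufmann et al. (2021). Our determinant count is the elliptical potential argument (Abbasi-Yadkori et al., 2011), batched into $\tilde{\mathcal O}(dH)$ rounds as in Huang et al. (2022). Our coupling of two priors is a simulation lemma in the style of Kearns & Singh (2002). What we add is the use of the same error bound to certify obedience, and an accounting under which replay loses nothing against [SC].

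**Notation** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A=\sqrt{v^\top Av}$. The symbol $[z]_0^c$ denotes $z$ clipped to $[0,c]$. Inequalities between functions are pointwise. The notation $\tilde{\mathcal O}$ hides logarithms of $d,H,T,1/\delta$ and of the number of agents $I$, which enters only through a union bound.

## 3 PROBLEM SETUP

**Markov game** There are $H$ steps and a measurable state space $\mathcal S$. The external parameters $\Omega$, the principal's actions $\mathcal A$ and the agents' action profiles $\mathcal B=\mathcal B_1\times\dots\times\mathcal B_I$ are finite. A *rule* $\sigma=(\pi,\nu)$ consists of $\pi\in\Delta(\mathcal A)$ and $\nu:\Omega\times\mathcal A\to\Delta(\mathcal B)$. A *policy* assigns a rule to each step and state.

At step $h$ in state $s$, the principal draws $a\sim\pi$, observes an independent $\omega\sim\psi_h$, and recommends $b\sim\nu(\cdot|\omega,a)$. Put $x=(s,\omega,a,b)$. The rewards lie in $[0,1]$, with mean $R_h(x)$ for the principal and $r_h^i(x)$ for agent $i$. The next state has law $P_h(\cdot|x)$. Given the past, the joint law of these outcomes depends only on $(h,x)$. With the step and state understood, we write
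$$\langle f,\sigma\rangle_\psi=\sum_{\omega,a,b}\psi_h(\omega)\pi(a)\nu(b|\omega,a)f(s,\omega,a,b),$$
and $\langle f,\sigma'-\sigma\rangle_\psi$ for the difference of two such averages. The principal's expected reward from step $h$ onward under policy $\sigma$ is $V_h^\sigma$.

**Linear function approximation** For a known map $\phi$ into $\mathbb R^d$, we have $R_h=\phi^\top\Theta_h$, $r_h^i=\phi^\top\theta_h^i$ and $P_h(\cdot|x)=\phi(x)^\top\mu_h(\cdot)$. We use the normalization as it is applied in [SC, Appendix D.2]:
$$\|\phi\|\le1,\qquad \|\Theta_h\|,\|\theta_h^i\|\le\sqrt d,\qquad \Big\|\int V\,d\mu_h\Big\|\le\sqrt d\,\|V\|_\infty .$$

### 3.1 SOLUTION CONCEPT: THE BEST OBEDIENT POLICY

A *modification* for agent $i$ is a map $\varphi:\mathcal A\times\mathcal B_i\to\mathcal B_i$. Replacing $b^i$ by $\varphi(a,b^i)$ turns a rule $\sigma$ into another rule $\varphi\circ\sigma$. For a policy $\sigma$, define
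$$\mathrm{CV}_h^{i,\sigma}(s)=\max_\varphi\,\langle r_h^i,\varphi\circ\sigma_h-\sigma_h\rangle_\psi\in[0,1].$$
A rule is *obedient* at $(h,s)$ if this maximum is zero for every $i$. A policy satisfies the Bayes correlated equilibrium (BCE) constraint if its rules are almost surely obedient along its trajectory. The benchmark $\sigma^\star$ maximizes $V_1^\sigma(s_1)$ among such policies.

An obedient rule always exists: for each $(\omega,a)$, recommend a correlated equilibrium of the finite game $(r_h^i(s,\omega,a,\cdot))_i$. After changing $\sigma^\star$ on states it almost never visits, we may therefore assume it is obedient everywhere.

### 3.2 PERFORMANCE METRICS: SUBOPTIMALITY AND CONSTRAINT VIOLATION

The two losses of a policy, each in $[0,H]$, are
$$\mathrm{SubOpt}^\sigma(s_1)=\max\{0,V_1^{\sigma^\star}(s_1)-V_1^\sigma(s_1)\},\qquad \mathrm{CV}^\sigma(s_1)=\max_i\,\mathbb E^\sigma\Big[\sum_h\mathrm{CV}_h^{i,\sigma}(s_h)\,\Big|\,s_1\Big].$$

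### 3.3 ONLINE LEARNING

The principal does not know $\psi,P,R$ or $r^i$. In each of $T$ episodes she announces a policy, the agents follow it, and she observes the trajectory and all realized rewards. Summing the two losses over episodes gives $\mathrm{Reg}(T)$ and $\mathrm{CV}(T)$.

The proof in [SC] works with a common initial state. We allow the initial states $s_1^t$ to be independent draws from any fixed unknown law.

## 4 INCENTIVE AND INFORMATION DESIGN WITH BANDIT FEEDBACK

An agent's gain from disobeying depends on actions that the principal's policy may never play. This raises a question:

*Can one computable quantity control both the policy that is played and all deviations from it?*

It can, because a deviation from a rule is itself a rule, and the exploration value is a maximum over all rules. We first record the rate to aim for.

### 4.1 Trade-off between Regret and Constraint Violation

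**Theorem 4.1 (Lower bound)** *For $1\le G\le T/2$, there are two games $X,Y$ such that every algorithm with $\mathbb P_Y(\mathrm{Reg}(T)\le G)\ge3/4$ has*
$$\mathbb P_X\Big(\mathrm{CV}(T)\ge \frac{T}{16\sqrt G}\Big)>\frac13.$$

Taking $G=T^\alpha/2$ gives the trade-off between $T^\alpha$ and $T^{1-\alpha/2}$ in [SC, Theorem 4.1]. In particular, the exponent $2/3$ is optimal for the sum. The proof is in Appendix B.

### 4.2 Algorithm Design and Theoretical Guarantee

Given an exploration length $K\in[T]$ and $\delta\in(0,1)$, set
$$M=\lceil dH\log_2(1+T)\rceil,\qquad n=\Big\lfloor\frac K{HM^2}\Big\rfloor,\qquad L=\Big\lceil\ln\frac{11dIHM}\delta\Big\rceil,$$
$$\lambda=8L,\qquad \beta=8H\sqrt{dL},\qquad \varepsilon=\sqrt{(|\Omega|+L)/K}.$$

---

**Algorithm 1** Explore-then-commit with fresh batches

1. Play a fixed policy for $N=K-HnM(M-1)/2\ge K/2$ *pilot* episodes. Let $\hat\psi_h$ be the empirical law of $\omega_h$ in them.
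2. For each round $m=1,\dots,M$:
   - Separately for each $h$, play each of $\rho^1,\dots,\rho^{m-1}$ for $n$ new episodes. Keep only their step-$h$ records, as the batch $\mathcal D_h^m$.
   - Compute $U^m$ and its greedy policy $\rho^m$ from these batches by (1).
3. Select the round $\hat m$ for which $U_1^m$ has the smallest average over the pilot initial states.
4. Compute $\tilde\sigma$ from the batches of round $\hat m$ by (2) and (3).
5. Play $\tilde\sigma$ in the remaining $T-K$ episodes.

---

**Exploration phase** Fix a round and drop its index. For the points $x_j$ of $\mathcal D_h$, with $\phi_j=\phi(x_j)$ and responses $y_j$, define
$$\Lambda_h=\lambda\,\mathrm{Id}+\sum_j\phi_j\phi_j^\top,\qquad \mathrm{fit}_h[y]=\phi^\top\Lambda_h^{-1}\sum_j\phi_jy_j,\qquad u_h=\beta\|\phi\|_{\Lambda_h^{-1}}.$$
Inside $\mathrm{fit}_h$, a reward stands for its observed value, and a function of the state is evaluated at the observed next state. Starting from $U_{H+1}=0$, let
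$$W_h=\big[\mathrm{fit}_h[U_{h+1}]+2u_h\big]_0^H,\qquad U_h=\max_\sigma\,\langle W_h,\sigma\rangle_{\hat\psi}.\tag{1}$$
The maximum is over all rules and equals $\max_a\sum_\omega\hat\psi_h(\omega)\max_bW_h(s,\omega,a,b)$. The policy $\rho$ attains it. Rewards are recorded but do not affect exploration.

**Planning phase** Starting from $\tilde V_{H+1}=0$, let
$$\tilde Q_h=\big[\mathrm{fit}_h[R_h+\tilde V_{h+1}]+u_h\big]_0^H,\qquad \tilde r_h^i=\big[\mathrm{fit}_h[r_h^i]+u_h/H\big]_0^1,\qquad \tau_h=\tfrac2H\min\{H,u_h\}.\tag{2}$$
At each state, $\tilde V_h$ and $\tilde\sigma_h$ are the value and a maximizer of the relaxed program of [SC, Equation (4)]:
$$\max_\sigma\ \langle\tilde Q_h,\sigma\rangle_{\hat\psi}\quad\text{s.t.}\quad \langle\tilde r_h^i,\varphi\circ\sigma-\sigma\rangle_{\hat\psi}\le\langle\tau_h,\varphi\circ\sigma\rangle_{\hat\psi}+2\varepsilon\quad\text{for all }i,\varphi.\tag{3}$$
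This is a linear program in $\pi(a)$ and $\pi(a)\nu(b|\omega,a)$. It is always feasible, since recommending correlated equilibria for $(\tilde r_h^i)_i$ satisfies the constraints. Ties in (1) and (3) are broken in a fixed measurable way.

**Regret and constraint violation upper bound** For the analysis, imagine that planning is run on the batches of every round. Define
$$C_h^m=\mathbb E^{\rho^m}\big[\phi(x_h)\phi(x_h)^\top\big],\qquad \Sigma_h^m=\lambda\,\mathrm{Id}+n\sum_{k<m}C_h^k,$$
where the expectation is over a new episode, including its initial state. Let $\bar U^m$ be the mean of $U_1^m$ under the initial law.

**Lemma 4.2 (Estimation)** *With probability at least $1-8dIHMe^{-L}$, the following hold for every round, step and agent:*

*(a) $\mathrm{TV}(\hat\psi_h,\psi_h)\le\varepsilon$.*

*(b) The functions $\mathrm{fit}_h[U_{h+1}]$ and $\mathrm{fit}_h[R_h+\tilde V_{h+1}]$ are within $u_h$ of $P_hU_{h+1}$ and $R_h+P_h\tilde V_{h+1}$, respectively. The function $\mathrm{fit}_h[r_h^i]$ is within $u_h/H$ of $r_h^i$.*

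*(c) $\Lambda_h\succeq\Sigma_h/2$.*

The next two lemmas are deterministic consequences of this event.

**Lemma 4.3 (Exploration)** *If $n\ge1$ and (a)–(c) hold, then $\min_m\bar U^m\le3\beta\sqrt{2H/n}+H^2\varepsilon$.*

**Lemma 4.4 (Certificate)** *If (a) and (b) hold, then for every round and every $s_1$,*
$$\mathrm{SubOpt}^{\tilde\sigma}(s_1)+\mathrm{CV}^{\tilde\sigma}(s_1)\le6U_1(s_1)+7H^2\varepsilon.$$

Thus some round has a small certificate, and the principal can find it because she computes $U$ herself.

**Theorem 4.5 (Analysis of Algorithm 1)** *For every $K\in[T]$, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)+\mathrm{CV}(T)\le2HK+\frac{H^2T}{\sqrt K}\Big(288M\sqrt{dL}+31\sqrt{|\Omega|+L}\Big).\tag{4}$$
*In particular, $K=\lceil T^{2/3}\rceil$ gives*
$$\mathrm{Reg}(T)+\mathrm{CV}(T)=\tilde{\mathcal O}\Big(\big(H^3d^{3/2}+H^2|\Omega|^{1/2}\big)T^{2/3}\Big)\le\tilde{\mathcal O}\Big(\sqrt{H^6d^3|\Omega|}\;T^{2/3}\Big).$$
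*A tuned $K$ gives $\tilde{\mathcal O}\big((H^{7/3}d+H^{5/3}|\Omega|^{1/3})T^{2/3}\big)$.*

The second display is the guarantee of [SC, Theorem 4.4], with the same exploration length. Appendices C and D contain the entire proof.

## REFERENCES

[SC] *Steer a Crowd: Learning to Persuade a Population in a Stackelberg Game.* Manuscript.

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS, 2020.

F. Bacchiocchi, F. E. Stradi, M. Castiglioni, A. Marchesi, N. Gatti. Markov persuasion processes: Learning to persuade from scratch. arXiv:2402.03077, 2024.

M. Bernasconi, M. Castiglioni, A. Marchesi, N. Gatti, F. Trovò. Sequential information design: Learning to persuade in the dark. arXiv:2209.03927, 2022.

F. Cacciamani, M. Castiglioni, N. Gatti. Online mechanism design for information acquisition. ICML, 2023.

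Q. Cui, K. Zhang, S. S. Du. Breaking the curse of multiagents in a large state space: RL in Markov games with independent linear function approximation. arXiv:2302.03673, 2023.

C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.

C.-N. Fiechter. Efficient reinforcement learning. COLT, 1994.

J. Gan, R. Majumdar, D. Mandal, G. Radanovic. Stochastic principal-agent problems: Efficient computation and learning. arXiv:2306.03832, 2023.

W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.

C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

E. Kaufmann, P. Ménard, O. Darwiche Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021.

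M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics, 2012.

R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. arXiv:2006.11274, 2020.

Y. Wang, Q. Liu, Y. Bai, C. Jin. Breaking the curse of multiagency: Provably efficient decentralized multi-agent RL with function approximation. arXiv:2302.06606, 2023.

J. Wu, Z. Zhang, Z. Feng, Z. Wang, Z. Yang, M. I. Jordan, H. Xu. Sequential information design: Markov persuasion process and its efficient reinforcement learning. arXiv:2202.10678, 2022.

## A OMITTED DISCUSSION OF THE EXPLORATION SUBROUTINE

This appendix explains why we do not analyze the subroutine printed in [SC]. No proof below depends on it.

Lines 9–10 of [SC, Sub-Algorithm A.1] choose the recommendation without looking at $\omega$. Consider a game with states *alive* and *dead*, one principal action, one agent with zero rewards, $\Omega=\mathcal B=\{0,1\}$ and uniform priors. The game starts alive and stays alive only while $b=\omega$. The principal earns 1 if it is alive at step $H$ and $b$ then equals an unknown bit $c$, and earns nothing otherwise. Here $d=8$ and the optimal value is 1.

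A policy that ignores $\omega$ is alive at step $H$ with probability $2^{1-H}$. Take $T=2^{H-2}$. With probability at least $1/2$, no exploration episode gets that far, and the data then carry no information about $c$. The values of any policy under $c=0$ and $c=1$ sum to at most 1. So for one value of $c$, the regret is at least $T/2$ with probability at least $1/4$, although $H=2+\log_2T$.

Letting $b$ depend on $\omega$, as (1) does, removes this example. A second issue is that [SC] reuses for $\tilde V$ a concentration bound stated for the exploration values. But $\tilde V$ is the value of a program involving $I$ estimated reward vectors, so it would need its own covering argument. With fresh batches, the form of $\tilde V$ is irrelevant.

## B PROOF OF THEOREM 4.1: LOWER BOUND

**Proof** We use a one-agent version of the instances in [SC]. Let $H=1$ and $\mathcal B=\{1,2\}$, let $\mathcal S,\Omega,\mathcal A$ be singletons, and put $\eta=1/(8\sqrt G)$. Action 1 pays the principal 1 and the agent $1/2$. Action 2 pays the principal 0, and pays the agent a Bernoulli reward of mean $1/2+\eta$ in $X$ and $1/2-\eta$ in $Y$.

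Let $p_t$ be the probability that the $t$-th policy recommends action 2. Then $\mathrm{Reg}(T)=\sum_tp_t$ in $Y$, and $\mathrm{CV}(T)=\eta\sum_t(1-p_t)$ in $X$.

Halt the run just before it would play a policy that takes $\sum_tp_t$ above $G$. The event $E=\{\sum_{t\le T}p_t\le G\}$ is the event that no halt occurs. The halted run plays action 2 at most $G$ times in expectation. By the chain rule, the KL divergence between its laws in $Y$ and $X$ is at most
$$G\cdot2\eta\ln\frac{1+2\eta}{1-2\eta}\le16\eta^2G=\frac14.$$
Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ gives $\mathbb P_X(E)\ge3/4-\sqrt{1/8}>1/3$. On $E$, the violation in $X$ is at least $\eta T/2=T/(16\sqrt G)$. ∎

## C PROOF OF THE REWARD-FREE GUARANTEE

We use two standard inequalities.

- **Hoeffding (1963).** If independent variables $Z_j$ lie in intervals of lengths $\ell_j$, then $\mathbb P\big(\sum_j(Z_j-\mathbb EZ_j)>t\big)\le\exp\big(-2t^2/\sum_j\ell_j^2\big)$ for $t>0$.
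- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1, with deviation $1/2$). If independent positive semidefinite $d\times d$ matrices $Z_j$ satisfy $\|Z_j\|\le1/\lambda$ and $\sum_j\mathbb EZ_j=\mathrm{Id}$, then $\sum_jZ_j\succeq\mathrm{Id}/2$ except with probability at most $d(2/e)^{\lambda/2}\le de^{-\lambda/8}$.

### C.1 PROOF OF LEMMA 4.2

**Proof** (a) Apply Hoeffding's inequality to each subset of $\Omega$. For each $h$, the failure probability is at most $2^{|\Omega|}e^{-2N\varepsilon^2}\le e^{-L}$.

For (b) and (c), fix $(m,h)$ and condition on everything before round $m$. The replayed policies are now fixed, so the episodes of this round are independent.

(b) Condition also on $\mathcal D_{h+1},\dots,\mathcal D_H$ and on the points $x_j$ of $\mathcal D_h$. This fixes $\Lambda_h$ and the functions $U_{h+1},\tilde V_{h+1}$, which take values in $[0,H]$. In each of the $I+2$ regressions, the responses are then independent, lie in $[0,B]$, and have means $\phi_j^\top\theta$, where $\phi^\top\theta$ is the target function and $\|\theta\|\le B\sqrt d$. Here $B=2H$ for the two value regressions and $B=1$ for the agents' rewards.

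Put $z=\Lambda_h^{-1/2}\sum_j\phi_j(y_j-\phi_j^\top\theta)$. For all $x$ at once,
$$|\mathrm{fit}_h[y]-\phi^\top\theta|=\big|\phi^\top\Lambda_h^{-1/2}\big(z-\lambda\Lambda_h^{-1/2}\theta\big)\big|\le\|\phi\|_{\Lambda_h^{-1}}\big(\|z\|+B\sqrt{\lambda d}\big).$$
Each coordinate of $z$ is a weighted sum of the centered responses. Its squared weights sum to at most 1, because $\sum_j\phi_j\phi_j^\top\preceq\Lambda_h$. Hoeffding's inequality in each coordinate gives $\|z\|\le B\sqrt{dL/2}$ except with probability $2de^{-L}$. The error is then at most $4B\sqrt{dL}\,\|\phi\|_{\Lambda_h^{-1}}$, as required.

(c) Apply matrix Chernoff to the matrices $\Sigma_h^{-1/2}\phi_j\phi_j^\top\Sigma_h^{-1/2}$ together with $\lambda$ copies of $\Sigma_h^{-1}$. Each has norm at most $1/\lambda$. Their sum is $\Sigma_h^{-1/2}\Lambda_h\Sigma_h^{-1/2}$, which has mean $\mathrm{Id}$. The failure probability is at most $de^{-L}$.

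The total failure probability is at most $\big(H+MHd(2I+5)\big)e^{-L}\le8dIHMe^{-L}$. ∎

### C.2 PROOF OF LEMMA 4.3

**Proof** Let $q_m=n\sum_h\mathrm{tr}\big((\Sigma_h^m)^{-1}C_h^m\big)$. We have $\det(\mathrm{Id}+A)\ge1+\mathrm{tr}A$ for $A\succeq0$. Also $\Sigma_h^1=\lambda\,\mathrm{Id}$, and $\Sigma_h^{M+1}\preceq\lambda(1+T)\mathrm{Id}$ because $nM\le T$. Hence
$$\prod_{m=1}^M(1+q_m)\le\prod_{m=1}^M\prod_{h=1}^H\frac{\det\Sigma_h^{m+1}}{\det\Sigma_h^m}\le(1+T)^{dH}\le2^M.$$
Some round $m$ therefore has $q_m\le1$. In that round, (a) and (b) give
$$U_h=\langle W_h,\rho_h\rangle_{\hat\psi}\le\langle W_h,\rho_h\rangle_\psi+H\varepsilon\le\langle3u_h+P_hU_{h+1},\rho_h\rangle_\psi+H\varepsilon.$$
Iterating over $h$, and then using Cauchy–Schwarz and (c), we obtain
$$\bar U^m\le3\beta\,\mathbb E^{\rho^m}\sum_h\|\phi(x_h)\|_{\Lambda_h^{-1}}+H^2\varepsilon\le3\beta\sqrt{2Hq_m/n}+H^2\varepsilon.\qquad∎$$

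## D PROOF OF THEOREM 4.5: EXPLORE-THEN-COMMIT BOUND

### D.1 PROOF OF LEMMA 4.4

**Proof** By (1) and (b), *every* rule $\sigma$ satisfies, at every state,
$$\big\langle\min\{H,\;u_h+P_hU_{h+1}\},\,\sigma\big\rangle_{\hat\psi}\le U_h.\tag{$\star$}$$
By (2) and (b), we also have $0\le\tilde r_h^i-r_h^i\le\tau_h$.

Write $\hat V$ and $\hat{\mathbb E}$ for values and expectations in the game that has the true rewards and transitions but prior $\hat\psi$. By (a), the external parameters of the two games can be coupled so that the trajectories of a given policy from $s_1$ agree with probability at least $1-H\varepsilon$. Changing games thus changes the mean of any $[0,H]$-valued function of the trajectory by at most $H^2\varepsilon$.

*Suboptimality.* Every obedient rule $\sigma$ is feasible in (3), since
$$\langle\tilde r_h^i,\varphi\circ\sigma-\sigma\rangle_{\hat\psi}-\langle\tau_h,\varphi\circ\sigma\rangle_{\hat\psi}\le\langle r_h^i,\varphi\circ\sigma-\sigma\rangle_{\hat\psi}\le2\varepsilon.$$
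We show by backward induction that
$$\hat V_h^{\sigma^\star}\le\tilde V_h\le\hat V_h^{\tilde\sigma}+2U_h.\tag{5}$$
All terms vanish at $H+1$. If (5) holds at $h+1$, then (2) and (b) give
$$R_h+P_h\hat V_{h+1}^{\sigma^\star}\le\tilde Q_h\le R_h+P_h\hat V_{h+1}^{\tilde\sigma}+2\min\{H,\,u_h+P_hU_{h+1}\}.$$
Here we used that the left side is at most $H$ and that $\tilde Q_h\le H$. Average the first inequality under the feasible rule $\sigma_h^\star$. Average the second under $\tilde\sigma_h$ and apply $(\star)$. This proves (5) at $h$. Returning to the true game,
$$\mathrm{SubOpt}^{\tilde\sigma}(s_1)\le2U_1(s_1)+2H^2\varepsilon.$$

*Constraint violation.* Dropping either of the two summands in $(\star)$ shows that every rule $\sigma$ satisfies
$$\langle\tau_h,\sigma\rangle_{\hat\psi}\le2U_h/H,\qquad \langle P_hU_{h+1},\sigma\rangle_{\hat\psi}\le U_h.\tag{6}$$
Apply the constraint in (3), and then the first part of (6) to both $\tilde\sigma_h$ and $\varphi\circ\tilde\sigma_h$. For all $i$ and $\varphi$,
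$$\begin{aligned}\langle r_h^i,\varphi\circ\tilde\sigma_h-\tilde\sigma_h\rangle_\psi&\le\langle\tilde r_h^i,\varphi\circ\tilde\sigma_h-\tilde\sigma_h\rangle_{\hat\psi}+\langle\tau_h,\tilde\sigma_h\rangle_{\hat\psi}+2\varepsilon\\&\le\langle\tau_h,\varphi\circ\tilde\sigma_h\rangle_{\hat\psi}+\langle\tau_h,\tilde\sigma_h\rangle_{\hat\psi}+4\varepsilon\;\le\;4U_h/H+4\varepsilon.\end{aligned}$$
Iterating the second part of (6) gives $\hat{\mathbb E}^{\tilde\sigma}[U_h(s_h)\,|\,s_1]\le U_1(s_1)$. Summing over $h$ and returning to the true game,
$$\mathrm{CV}^{\tilde\sigma}(s_1)\le4U_1(s_1)+4H\varepsilon+H^2\varepsilon.$$
Adding the two bounds proves the lemma. ∎

### D.2 PROOF OF THEOREM 4.5

**Proof** Each episode costs at most $2H$. If $n=0$, then $K<HM^2$ and the right side of (4) exceeds $2HT$. So assume $n\ge1$.

The functions $U_1^m$ depend on the pilot only through its external parameters. They are therefore independent of the initial states of the pilot and commitment episodes. By Hoeffding's inequality, except with probability $3Me^{-L}$, every $m$ satisfies
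$$\Big|\frac1N\sum_{t\le N}U_1^m(s_1^t)-\bar U^m\Big|\le H\varepsilon,\qquad \sum_{t>K}U_1^m(s_1^t)\le T(\bar U^m+H\varepsilon).$$
These inequalities and the event of Lemma 4.2 hold together with probability at least $1-11dIHMe^{-L}\ge1-\delta$.

The choice of $\hat m$ then gives $\bar U^{\hat m}\le\min_m\bar U^m+2H\varepsilon$. By Lemmas 4.4 and 4.3,
$$\begin{aligned}\mathrm{Reg}(T)+\mathrm{CV}(T)&\le2HK+6T\big(\min_m\bar U^m+3H\varepsilon\big)+7TH^2\varepsilon\\&\le2HK+T\big(18\beta\sqrt{2H/n}+31H^2\varepsilon\big).\end{aligned}$$
Since $n\ge K/(2HM^2)$, we have $\sqrt{2H/n}\le2HM/\sqrt K$, which proves (4).

Finally, $M=\tilde{\mathcal O}(dH)$, so (4) is $\tilde{\mathcal O}(HK+HAT/\sqrt K)$ with $A=H^2d^{3/2}+H|\Omega|^{1/2}$. Taking $K=\lceil T^{2/3}\rceil$ gives the first stated rate. Taking $K=\min\{T,\lceil(AT)^{2/3}\rceil\}$ gives $\tilde{\mathcal O}(HA^{2/3}T^{2/3})$, using the trivial bound $2HT$ when $K=T$. This is the tuned rate. ∎
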